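# A short proof of the generalized Jacobian theorem for the clustered lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Liu, Sun and Toh constructed a computable generalized Jacobian for the proximal mapping of the clustered lasso regularizer. Their main theorem says that this multifunction is nonempty, compact valued and upper semicontinuous, that its elements lie between $0$ and $I$, and that it gives a local first-order expansion with no remainder. We give a short, self-contained proof of the full theorem, including the underlying formula for the proximal mapping. The elements of the multifunction are identified as the symmetric slopes of finitely many affine pieces with closed domains. Upper semicontinuity and the expansion then follow together, with no sensitivity theorem, nonsmooth chain rule or block matrix computation.

## 1 Introduction

For a matrix $A\in\mathbb R^{m\times n}$, a vector $b\in\mathbb R^m$ and parameters $\beta,\rho>0$, the clustered lasso [14] is the problem

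$$
\min_{x\in\mathbb R^n}\Big\{\tfrac12\|Ax-b\|^2+p(x)\Big\},\qquad p(x):=\beta\|x\|_1+\rho\sum_{i<j}|x_i-x_j|. \tag{1}
$$

To solve (1) by semismooth Newton methods, Lin, Liu, Sun and Toh [10] introduced a multifunction $\mathcal M$ that serves as the derivative of $\mathrm{Prox}_p$. Its use is justified by [10, Theorem 1], which is the subject of this paper. The convergence results of [10] combine that theorem with the general theory of augmented Lagrangian and semismooth Newton methods.

Similar Jacobians have been constructed for the fused lasso [8], for OSCAR and SLOPE [12], and for the projector onto the ordered weighted $\ell_1$ ball [7]. They all build on the work of Han and Sun [6] on polyhedral projections. Later papers using the clustered lasso regularizer [11, 15, 16] take its Jacobian from [10], and we know of no other proof of the theorem.

The proof in [10] follows the pattern of [8]. It obtains $\mathrm{Prox}_p$ from a sorting argument and Yu's decomposition theorem [17]. It gets the local assertions from the sensitivity results of [6, 9] and the chain rule [4, Theorem 7.5.17]. For semidefiniteness, it uses a pseudoinverse identity, the block formula of [8, Proposition 6], and a case analysis of the blocks.

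This paper simplifies each of these stages.

1. The formula for $\mathrm{Prox}_p$ is obtained by completing one square, which treats both penalties at once.
2. The Han–Sun condition on an index set is rewritten as a single equation. This makes $\mathcal M(y)$ a set of slopes of closed affine pieces containing $y$. Both local assertions follow by discarding the pieces that miss $y$.
3. Semidefiniteness follows because a symmetric product of two orthogonal projectors is an orthogonal projector.

We also prove that $\mathcal M$ does not depend on how ties are broken in sorting. Upper semicontinuity requires an argument about ties (see Remark 1), which [10] leaves implicit.

Several ingredients are known. The sorting argument appears in [3, 10], and the composition with soft thresholding in [1, 5, 17]. Discarding inactive pieces is a standard device for piecewise smooth maps [13]. The forward implication of Proposition 2(a) underlies the construction in [6], and Proposition 2(b) rests on the principle of pooling adjacent violators [2]. The commutation of the two projectors is observed in [10, Section 3.3], where it is used for implementation.

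Section 2 contains the entire proof. Section 3 deduces semismoothness and gives three examples that clarify the statement, and Section 4 concludes.

**Notation.** For a proper closed convex function $f$, let $\mathrm{Prox}_f(y)$ be the unique minimizer of $\frac12\|v-y\|^2+f(v)$. Proximal mappings, including the projector $\Pi_{\mathcal D}$ onto a nonempty closed convex set $\mathcal D$, are nonexpansive. We write $T=\mathrm{Prox}_{\beta\|\cdot\|_1}$ for soft thresholding, so that $T(s)_i=\mathrm{sign}(s_i)\max(|s_i|-\beta,0)$. We write $S_\rho$ for the proximal mapping of $\rho\sum_{i<j}|x_i-x_j|$. The nonincreasing rearrangement of $y$ is $y^\downarrow$, and a permutation matrix $P$ *sorts* $y$ if $Py=y^\downarrow$. Beyond these basic facts, we use only the KKT conditions for linear constraints and the rearrangement inequality $\langle v,y\rangle\le\langle v^\downarrow,y^\downarrow\rangle$.

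## 2 The proximal mapping and its generalized Jacobian

Define $B\in\mathbb R^{(n-1)\times n}$, the cone $\mathcal D$ and the vector $w\in\mathbb R^n$ by

$$
(Bv)_k=v_k-v_{k+1},\qquad \mathcal D=\{v\mid Bv\ge0\},\qquad w_k=n-2k+1 .
$$

For $z\in\mathbb R^n$, the KKT conditions for $x=\Pi_{\mathcal D}(z)$ are

$$
z=x+B^T\lambda,\qquad Bx\ge0,\qquad \lambda\le0,\qquad \lambda_k(Bx)_k=0\ \text{ for all }k. \tag{2}
$$

The multiplier $\lambda$ is unique because the rows of $B$ are linearly independent.

### 2.1 A formula for the proximal mapping

**Proposition 1.** *If $P$ sorts $y$, then*

$$
S_\rho(y)=P^T\Pi_{\mathcal D}(Py-\rho w),\qquad \mathrm{Prox}_p(y)=T(S_\rho(y)).
$$

*Proof.* Both penalties are permutation invariant, so we may assume $y\in\mathcal D$ and $P=I$. By the rearrangement inequality, sorting $v$ does not increase $\frac12\|v-y\|^2+p(v)$. It therefore suffices to minimize over $\mathcal D$, where

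$$
\sum_{i<j}|v_i-v_j|=\sum_{i<j}(v_i-v_j)=\langle w,v\rangle .
$$

Take $x,\lambda$ from (2) with $z=y-\rho w$. On $\mathcal D$, the objective equals a constant plus

$$
\Big(\tfrac12\|v-x\|^2+\beta\|v\|_1\Big)+\langle-\lambda,Bv\rangle .
$$

The first term is minimized at $T(x)$, and the second is nonnegative on $\mathcal D$. Since $T$ applies the same nondecreasing function to every coordinate, $T(x)\in\mathcal D$, and $(BT(x))_k=0$ whenever $(Bx)_k=0$. By (2), the second term vanishes at $T(x)$. Thus $\mathrm{Prox}_p(y)=T(x)$. The same argument with $\beta=0$ gives $S_\rho(y)=x$. ∎

### 2.2 The index sets of Han and Sun

For $K\subseteq\{1,\dots,n-1\}$, let $B_K$ consist of the rows of $B$ with indices in $K$. The orthogonal projector onto $\ker B_K$ is

$$
Q_K=I-B_K^T(B_KB_K^T)^{-1}B_K,\qquad Q_\emptyset=I .
$$

With $x,\lambda$ as in (2), put

$$
\mathcal K(z)=\big\{K\ \big|\ \mathrm{supp}(\lambda)\subseteq K\subseteq\{k\mid (Bx)_k=0\}\big\}.
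$$

This family is nonempty by (2). It is the family $\mathcal K_{\mathcal D}(z)$ of [10], since the full row rank of $B_K$ required there is automatic.

**Proposition 2.**

*(a) $K\in\mathcal K(z)$ if and only if $\Pi_{\mathcal D}(z)=Q_Kz$.*

*(b) If $K\in\mathcal K(y^\downarrow-\rho w)$, then $P^TQ_KP$ is the same for every $P$ that sorts $y$.*

*Proof.* (a) The equation $x=Q_Kz$ means that $B_Kx=0$ and $z-x\in\mathrm{range}(B_K^T)$. Since $z-x=B^T\lambda$ and the rows of $B$ are independent, the second condition means $\mathrm{supp}(\lambda)\subseteq K$.

(b) Apply (2) to $z=y^\downarrow-\rho w$, and set $\lambda_0=\lambda_n=0$. If $k\notin K$, then $\lambda_k=0$, so

$$
z_k=x_k-\lambda_{k-1}\ \ge\ x_{k+1}+\lambda_{k+1}=z_{k+1}.
$$

Hence $y^\downarrow_k-y^\downarrow_{k+1}\ge2\rho>0$ for $k\notin K$. It follows that every $v\in\ker B_K$ is constant on each run of equal entries of $y^\downarrow$. Two permutations that sort $y$ differ only within these runs, so $P^Tv$ does not depend on $P$. Neither, then, does the subspace $P^T\ker B_K$ or its orthogonal projector $P^TQ_KP$. ∎

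### 2.3 The generalized Jacobian of the proximal mapping

The B-subdifferential $\partial_BT(s)$ consists of the $0$–$1$ diagonal matrices whose $i$-th diagonal entry is $0$ if $|s_i|<\beta$ and $1$ if $|s_i|>\beta$. Either value is allowed if $|s_i|=\beta$. Put

$$
J_{-1}=(-\infty,-\beta],\qquad J_0=[-\beta,\beta],\qquad J_1=[\beta,\infty).
$$

For $e\in\{-1,0,1\}^n$, let $J_e=J_{e_1}\times\dots\times J_{e_n}$ and $\Theta_e=\mathrm{Diag}(|e_1|,\dots,|e_n|)$. Then

$$
\partial_BT(s)=\{\Theta_e\mid s\in J_e\},\qquad T(s)=\Theta_es-\beta e\quad\text{for }s\in J_e. \tag{3}
$$

For each $y$, fix any $P_y$ that sorts $y$. The multifunction of [10] is

$$
\mathcal M(y)=\Big\{M=\Theta P_y^TQ_KP_y\ \Big|\ M=M^T,\ \ \Theta\in\partial_BT(S_\rho(y)),\ \ K\in\mathcal K(P_yy-\rho w)\Big\}. \tag{4}
$$

The next statement contains every assertion of [10, Theorem 1].

**Theorem 1.** *Let $\beta,\rho>0$ and $y\in\mathbb R^n$.*

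*(i) The set $\mathcal M(y)$ is nonempty and finite, hence compact.*

*(ii) Every $M\in\mathcal M(y)$ is an orthogonal projector. In particular, $M$ and $I-M$ are symmetric and positive semidefinite.*

*(iii) On some neighborhood $\mathcal Y$ of $y$, every $u\in\mathcal Y$ satisfies $\mathcal M(u)\subseteq\mathcal M(y)$ and*

$$
\mathrm{Prox}_p(u)-\mathrm{Prox}_p(y)=M(u-y)\qquad\text{for all }M\in\mathcal M(u). \tag{5}
$$

*In particular, $\mathcal M$ is upper semicontinuous.*

*Proof.* (i) There are finitely many choices of $\Theta$ and $K$. To find a symmetric product, write $P=P_y$ and $x=PS_\rho(y)=\Pi_{\mathcal D}(Py-\rho w)$, and take any $K\in\mathcal K(Py-\rho w)$. Let $H$ be diagonal, with $H_{kk}=1$ if $|x_k|>\beta$ and $H_{kk}=0$ otherwise. Then $P^THP\in\partial_BT(S_\rho(y))$.

For $k\in K$ we have $x_k=x_{k+1}$, and so $H_{kk}=H_{k+1,k+1}$. Thus $H$ maps $\ker B_K$ into itself, and $HQ_K=Q_KHQ_K$ is symmetric. Therefore $(P^THP)(P^TQ_KP)\in\mathcal M(y)$.

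(ii) By (4), $M=\Theta Q$ for two orthogonal projectors $\Theta$ and $Q$. Symmetry gives $\Theta Q=Q\Theta$, so $M^2=M=M^T$.

(iii) Consider the finitely many triples $\ell=(P,K,e)$, where $P$ is a permutation matrix, $K\subseteq\{1,\dots,n-1\}$ and $e\in\{-1,0,1\}^n$. Set $M_\ell=\Theta_eP^TQ_KP$ and

$$
C_\ell=\big\{u\ \big|\ Pu\in\mathcal D,\ \ \Pi_{\mathcal D}(Pu-\rho w)=Q_K(Pu-\rho w),\ \ S_\rho(u)\in J_e\big\}.
$$

Each $C_\ell$ is closed, because $\Pi_{\mathcal D}$ and $S_\rho$ are continuous. Proposition 1 and (3) give

$$
\mathrm{Prox}_p(u)=M_\ell(u-\rho P^Tw)-\beta e\qquad\text{for }u\in C_\ell. \tag{6}
$$

The first condition defining $C_\ell$ says that $P$ sorts $u$. By Proposition 2(a), the second says that $K\in\mathcal K(Pu-\rho w)$. When both hold, Proposition 2(b) gives $P^TQ_KP=P_u^TQ_KP_u$. Together with (3), this shows that for every $u$,

$$
\mathcal M(u)=\{M_\ell\mid u\in C_\ell,\ M_\ell=M_\ell^T\}. \tag{7}
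$$

Let $\mathcal Y$ be the complement of the union of those $C_\ell$ that do not contain $y$. It is an open neighborhood of $y$. Given $u\in\mathcal Y$ and $M\in\mathcal M(u)$, use (7) to write $M=M_\ell$ with $u\in C_\ell$. The definition of $\mathcal Y$ forces $y\in C_\ell$. Now (7) gives $M\in\mathcal M(y)$, and subtracting (6) at $y$ from (6) at $u$ gives (5). ∎

## 3 Semismoothness and remarks on the statement

The Newton methods of [10] use the following consequence of Theorem 1.

**Corollary 1.** *For every $\gamma>0$, $\mathrm{Prox}_p$ is $\gamma$-order semismooth with respect to $\mathcal M$. That is, at each $y$ it is directionally differentiable, and as $d\to0$,*

$$
\max_{M\in\mathcal M(y+d)}\|\mathrm{Prox}_p(y+d)-\mathrm{Prox}_p(y)-Md\|=O(\|d\|^{1+\gamma}).
$$

*Proof.* The left side is zero for small $d$, by (5). Now fix any direction $d$. For small $t>0$, Theorem 1 places $(\mathrm{Prox}_p(y+td)-\mathrm{Prox}_p(y))/t$ in the finite set $\{Md\mid M\in\mathcal M(y)\}$. This quotient is continuous in $t$, so it is constant for small $t>0$. ∎

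**Remark 1.** The treatment of ties needs $\rho>0$. Take $\rho=0$, $y=(a,a,a)$ with $a>\beta$, and $P_y=I$. The projector that averages coordinates $1$ and $3$ and fixes coordinate $2$ belongs to $\mathcal M(a+t,a,a+t)$ for every $t>0$. It is not in $\mathcal M(y)$, whose elements average only consecutive coordinates. So upper semicontinuity fails, although the local properties of $\Pi_{\mathcal D}$ are unchanged.

**Remark 2.** The condition $M=M^T$ in (4) is a real restriction. For $n=2$ and $y=(\beta,\beta)$, we have $S_\rho(y)=y$ and $\mathcal K(y-\rho w)=\{\{1\}\}$. The matrix $\Theta=\mathrm{Diag}(1,0)$ is admissible, but $\Theta Q_{\{1\}}$ is not symmetric. The condition should therefore be added to the restatement in [16, (2.10)]. The proof of Theorem 1(iii) works with or without it.

**Remark 3.** The set $\mathcal M(y)$ need not lie in the Clarke generalized Jacobian, so general results about that Jacobian do not cover Theorem 1. For $n=2$ and $y=(\beta+\rho,\beta-\rho)$, we have $S_\rho(y)=(\beta,\beta)$ and $\lambda=0$. Taking $K=\emptyset$ gives $\mathrm{Diag}(0,1)\in\mathcal M(y)$. By Proposition 1, the only Jacobians of $\mathrm{Prox}_p$ near $y$ are $0$, $\mathrm{Diag}(1,0)$, $I$ and $Q_{\{1\}}$. Every convex combination $V$ of these has $V_{11}\ge V_{22}$, which excludes $\mathrm{Diag}(0,1)$.

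## 4 Conclusion

The generalized Jacobian of Lin, Liu, Sun and Toh consists of the symmetric slopes of the active pieces in an explicit finite family of closed affine pieces. This description and the KKT system (2) yield their theorem by elementary arguments. The proof uses only that the pairwise penalty has the form $\rho\langle w,x^\downarrow\rangle$ with $w_1>\dots>w_n$, so it applies to any strictly decreasing weights.

## References

[1] F. Bach, Shaping level sets with submodular functions, *Advances in Neural Information Processing Systems*, 2011; arXiv:1012.1501.

[2] M. J. Best and N. Chakravarti, Active set algorithms for isotonic regression; a unifying framework, *Math. Program.* 47 (1990), 425–439.

[3] M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Candès, SLOPE—adaptive variable selection via convex optimization, *Ann. Appl. Stat.* 9 (2015), 1103–1140.

[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

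[5] J. Friedman, T. Hastie, H. Höfling and R. Tibshirani, Pathwise coordinate optimization, *Ann. Appl. Stat.* 1 (2007), 302–332.

[6] J. Han and D. Sun, Newton and quasi-Newton methods for normal maps with polyhedral sets, *J. Optim. Theory Appl.* 94 (1997), 659–676.

[7] Q. Li and X. Li, Fast projection onto the ordered weighted $\ell_1$ norm ball, arXiv:2002.05004.

[8] X. Li, D. Sun and K.-C. Toh, On efficiently solving the subproblems of a level-set method for fused lasso problems, *SIAM J. Optim.* 28 (2018), 1842–1866; arXiv:1706.08732. Statement numbers refer to the arXiv version.

[9] X. Li, D. Sun and K.-C. Toh, On the efficient computation of a generalized Jacobian of the projector over the Birkhoff polytope, arXiv:1702.05934.

[10] M. Lin, Y.-J. Liu, D. Sun and K.-C. Toh, Efficient sparse semismooth Newton methods for the clustered Lasso problem, *SIAM J. Optim.* 29 (2019), 2026–2052; arXiv:1808.07181. Statement numbers refer to the arXiv version dated May 1, 2019.

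[11] M. Lin, D. Sun, K.-C. Toh and C. Wang, Estimation of sparse Gaussian graphical models with hidden clustering structure, arXiv:2004.08115.

[12] Z. Luo, D. Sun, K.-C. Toh and N. Xiu, Solving the OSCAR and SLOPE models using a semismooth Newton-based augmented Lagrangian method, arXiv:1803.10740.

[13] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, 2012.

[14] Y. She, Sparse regression with exact clustering, *Electron. J. Stat.* 4 (2010), 1055–1096.

[15] H. Wang, Y. Liu and Y.-J. Liu, A semismooth Newton-based proximal augmented Lagrangian method for joint estimation of multiple Gaussian graphical models with clustered structure, arXiv:2606.14041.

[16] S. Wang, Y. Xiao and M. Shi, Square-root clustered Lasso for high-dimensional linear regression with finite-sample theory and efficient algorithm implementation, arXiv:2610.35390.

[17] Y.-L. Yu, On decomposing the proximal map, *Advances in Neural Information Processing Systems*, 2013.
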